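\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sobolev equilibria are weak solutions\\ of the extended HJB system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium of a time-inconsistent control problem is known to solve the extended HJB system when the control is continuous and the auxiliary functions are $C^{1,2}$. We prove a weak form of this with a Borel control and only one Sobolev derivative in the state. The volatility may be controlled and degenerate. The auxiliary functions are assumed continuous, of polynomial growth and $C^2$ in the preference parameter. The Kolmogorov equations then hold in the viscosity sense and the HJB inequalities hold in the sense of distributions. The HJB supremum is shown to be zero in three cases, one of which covers all equilibria with Lipschitz closed-loop coefficients and smooth rewards of polynomial growth. For smooth coefficients the Sobolev exponents are the least that make the terms of the system integrable, and an example shows that bounded variation is not enough.
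\end{abstract}

\noindent{\footnotesize\textbf{AMS MSC2020:} 93E20; 49L12; 49L25; 35K65; 60H07; 91A15.}

\noindent{\footnotesize\textbf{Keywords:} Degenerate diffusion, Extended HJB system, Sobolev regularity, Subgame perfect Nash equilibrium, Time-inconsistent stochastic control.}

\section{Introduction}

Let $X^{\bu}$ be a diffusion steered by a feedback control $\bu$. Suppose that an agent in state $x$ at time $t$ ranks controls by
\begin{equation}\label{J}
J(t,x,\bu):=\E_{t,x}[F(x,X^{\bu}_T)]+G(x,\E_{t,x}[X^{\bu}_T]).
\end{equation}
The ranking changes with $(t,x)$. Following Strotz \cite{strotz}, one therefore looks for an equilibrium: a control from which no agent gains, to first order in $h$, by deviating during a period of length $h$.

Bj\"ork, Khapko and Murgoci \cite{bkm,bkm2} showed that suitably smooth solutions of the extended HJB system yield equilibria, and they conjectured a converse. Lindensj\"o \cite{lind} proved the converse for regular equilibria. These have a continuous control and $C^{1,2}$ auxiliary functions that satisfy certain integrability conditions. The necessary and sufficient condition of He and Jiang \cite{hejiang} also needs $C^{1,2}$ auxiliary functions. It gives no information on rougher equilibria, as noted in \cite[Section 2.4]{hezhou}. This matters most when the diffusion degenerates, because a kink in the feedback is then not smoothed out.

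Non-smooth equilibria have been treated in several other settings. Hern\'andez and Possama\"\i{} \cite{hp} prove that a system of BSDEs is necessary, for a strengthened notion of equilibrium. Possama\"\i{} and Rodriguez Polo \cite{pr} do so for state-dependent rewards, with uncontrolled volatility and an equilibrium condition that is uniform in the initial time and in the deviation. Xu and Yang \cite{xy} obtain viscosity solutions from an extended dynamic programming principle. L\"u, Ma and Wang \cite{lmw} allow degenerate controlled volatility and characterize continuous equilibria by viscosity inequalities, when the inconsistency is due to discounting alone.

We keep the pointwise equilibrium condition and the general It\^o dynamics of \cite{lind}. Our main result, Theorem \ref{main}, needs no continuity of the control, no time derivative and no second derivative in the state. It asks for continuous auxiliary functions with first state derivatives in $L^q_{\rm loc}$ (for the term $F$) and $L^{2q}_{\rm loc}$ (for the term $G$). Here $q>1$ for Lipschitz coefficients and $q=1$ for smooth ones. The Kolmogorov equations then hold in the viscosity sense, and the HJB inequalities hold in the sense of distributions. The latter statement signs the singular parts too, so it says more than an inequality almost everywhere. Section \ref{example} shows that it can fail if the first derivatives are merely measures.

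Theorem \ref{zero} adds that the HJB supremum equals zero in three cases: Lipschitz closed-loop coefficients with smooth rewards; a compact control set with continuous first derivatives; and a compact control set with uncontrolled volatility and $q$ larger than the dimension. We do not prove this identity for every Sobolev equilibrium. We also use two hypotheses that \cite{lind} does not, namely polynomial growth and $C^2$ dependence on the preference parameter (the first argument of $F$).

The difficulty is that the equilibrium condition is a limit at each separate point, with no rate and no dominating function. Lemma \ref{key} integrates it anyway, by a minimum principle and a differential inequality in the length of the deviation. The minimum principle is modelled on the Blaschke--Privalov criterion for superharmonic functions. The use of a lower semicontinuous majorant comes from the classical proof of \cite[Theorem 7.21]{rudin}. For time-consistent problems, distributional HJB inequalities go back to Krylov \cite{krylov} and Lions \cite{lions}.

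Section \ref{problem} sets up the problem. Section \ref{result} defines weak solutions and contains the proofs. Section \ref{example} studies an example, and Section \ref{general} adds running rewards and dependence on the initial time.

\subsection{Where the derivatives enter}

The HJB equation of the system can be written as $\sup_u\{\A^uV-K^u\}=0$, where $\A^u$ is the generator and $V$ is the equilibrium value. The correction $K^u$, given in \eqref{K}, depends on the source of the inconsistency.

\smallskip\noindent\textbf{Habit formation}: If $F$ depends on its first argument, then $K^u$ is linear in the gradient of the function $p$ that measures the sensitivity of the reward to that argument. The natural space for this gradient is $L^1_{\rm loc}$.

\smallskip\noindent\textbf{Mean-variance utility}: For a scalar state and risk aversion $\gamma$ we have $K^u=\frac\gamma2|\sigma|^2(\partial_xg)^2$, where $g$ is the expected terminal state. The natural space for $\partial_xg$ is $L^2_{\rm loc}$.

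\smallskip\noindent\textbf{Non-exponential discounting}: Here $K^u$ contains no state derivative, so the difficulty addressed in this paper does not arise.

\section{Problem formulation}\label{problem}

Fix $T<\infty$ and put $S:=[0,T]\times\R^n$ and $O:=(0,T)\times\R^n$. With $W$ a $d$-dimensional Wiener process, the state follows
\begin{equation}\label{sde}
dX_s=\mu(s,X_s,\bu(s,X_s))\,ds+\sigma(s,X_s,\bu(s,X_s))\,dW_s,\qquad X_t=x.
\end{equation}
The control at $(t,x)$ must lie in a nonempty set $U(t,x)\subset\R^k$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $\mu$ and $\sigma$ are continuous. They are Lipschitz in $x$, uniformly in $t$ and in $u$ in bounded sets. The function $F(y,z)$ is continuous and has polynomial growth in $z$, locally uniformly in $y$. The function $G(y,z)$ is $C^2$.
\end{assumption}

\begin{definition}
A Borel map $\bu$ on $S$ with $\bu(t,x)\in U(t,x)$ is \emph{admissible} if, from every initial point, \eqref{sde} has a unique strong solution $X^{\bu}$, this solution is Markov, and $X_T^{\bu}$ and $F(y,X^{\bu}_T)$, $y\in\R^n$, are integrable.
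\end{definition}

\begin{definition}
The \emph{auxiliary functions} and the \emph{value} of an admissible control $\hu$ are
\[
f(t,x,y):=\E_{t,x}[F(y,X_T^{\hu})],\qquad g(t,x):=\E_{t,x}[X_T^{\hu}],\qquad V(t,x):=J(t,x,\hu).
\]
\end{definition}

Suppose the agent at $(t,x)$ uses $\bu$ on $[t,t+h)$ and $\hu$ afterwards. Evaluating \eqref{J} by conditioning at time $t+h$, her gain over $\hu$ is
\begin{equation}\label{gain}
\Delta^{\bu}_h(t,x):=\E_{t,x}[f(t+h,X^{\bu}_{t+h},x)]+G\big(x,\E_{t,x}[g(t+h,X^{\bu}_{t+h})]\big)-V(t,x).
\end{equation}
The next definition is thus that of \cite{bkm,lind}.

\begin{definition}[Equilibrium]
The quadruple $(\hu,V,f,g)$ is an \emph{equilibrium} if every admissible $\bu$ satisfies
\begin{equation}\label{eq}
\limsup_{h\searrow0}\Delta_h^{\bu}(t,x)/h\le0\qquad\text{for all }(t,x)\in[0,T)\times\R^n.
\end{equation}
\end{definition}

\begin{definition} We use the following notation.
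\begin{itemize}
\item $\nabla$ is the Jacobian in $x$. Subscripts $y$ and $z$ denote derivatives in those variables.
\item The \emph{coefficients} of a control $\bu$ are $b:=\mu(t,x,\bu(t,x))$ and $\Sigma:=\sigma(t,x,\bu(t,x))$. We put $a:=\Sigma\Sigma^T$ and $\A^{\bu}:=\partial_t+\sum_ib_i\partial_i+\frac12\sum_{i,j}a_{ij}\partial_i\partial_j$. A point $u\in\R^k$ is treated as a constant control.
\item $f^y:=f(\cdot,\cdot,y)$, $\bar f(t,x):=f(t,x,x)$, $p(t,x):=f_y(t,x,x)$ and $R(t,x):=f_{yy}(t,x,x)$.
\item $\Psi(t,x):=(x,g(t,x))$, so that $V=\bar f+G(\Psi)$.
\item For a random vector $Y$, $\Cov Y$ is the covariance matrix and $\Var Y$ is its trace.
\end{itemize}
\end{definition}

\section{The main result}\label{result}

We first recall the system of \cite{bkm}.

\begin{definition}[Extended HJB system]
For $t<T$ and $x,y\in\R^n$,
\begin{align}
\A^{\hu}f^y&=0,& f^y(T,x)&=F(y,x),\label{kol1}\\
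\A^{\hu}g&=0,& g(T,x)&=x,\label{kol2}\\
\sup_{u\in U(t,x)}\cB^u(t,x)&=0,& V(T,x)&=F(x,x)+G(x,x),\label{hjb}
\end{align}
where $\hu(t,x)$ attains the supremum and
\[
\cB^u:=\A^uV-\A^u\bar f+(\A^uf^y)|_{y=x}-\A^u[G(\Psi)]+G_z(\Psi)\A^ug.
\]
\end{definition}

For smooth $f$ and $g$, the chain rule and the identity $\nabla p=f_{yx}(t,x,x)+R$ give
\begin{equation}\label{B}
\cB^{\bu}=\A^{\bu}V-K^{\bu},
\end{equation}
where $K^{\bu}:=K[b,a]$ and
\begin{equation}\label{K}
K[b,a]:=b\cdot\big(p+G_y(\Psi)\big)-\tfrac12\tr(aR)+\tr(a\nabla p)
+\tfrac12\tr\big(G''(\Psi)\nabla\Psi\,a\,\nabla\Psi^T\big).
\end{equation}
Here $G''$ is the full Hessian of $G$. Only first derivatives in the state occur in \eqref{K}, which suggests the following class.

\begin{definition}\label{class}
Let $1\le q<\infty$. We write $(f,g)\in\cS^q$ if:
\begin{enumerate}
\item[(i)] $f,f_y,f_{yy}$ and $g$ are continuous for $t<T$, and $f$ and $g$ have polynomial growth in $x$, locally uniformly in $(t,y)\in[0,T)\times\R^n$.
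\item[(ii)] The distributional derivatives satisfy $\nabla\bar f,\nabla p\in L^q_{\rm loc}(O)$ and $\nabla g\in L^{2q}_{\rm loc}(O)$.
\end{enumerate}
A \emph{$q$-test control} is an admissible control whose coefficients are continuous, and Lipschitz in $x$ uniformly in $t$. If $q=1$, they must also have bounded continuous $x$-derivatives of every positive order.
\end{definition}

If $U$ is a fixed set and $q>1$, every $u\in U$ is a $q$-test control. For $q=1$ this remains true when $\mu(t,\cdot,u)$ and $\sigma(t,\cdot,u)$ are smooth in the sense just stated.

For a test control and a continuous $w$ with $\nabla w\in L^1_{\rm loc}(O)$, the distribution $\A^{\bu}w$ is defined by
\[
\langle\A^{\bu}w,\varphi\rangle:=\iint\Big(-w\,\partial_t\varphi+\varphi\sum_ib_i\partial_iw-\tfrac12\sum_{i,j}\partial_j(a_{ij}\varphi)\partial_iw\Big)\,dx\,dt.
\]
If $(f,g)\in\cS^q$, then $K^{\bu}\in L^1_{\rm loc}(O)$, and we define the distribution $\cB^{\bu}$ by \eqref{B}.

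\begin{definition}\label{weak}
Let $(f,g)\in\cS^q$ and $V=\bar f+G(\Psi)$. We call $(\hu,V,f,g)$ a \emph{weak solution} of the extended HJB system if the terminal conditions hold and:
\begin{enumerate}
\item[(W1)] Every finite linear combination $w$ of the functions $f^y$ and $g_i$ is a viscosity solution of $\A^{\hu}w=0$ in $O$. That is, for $\varphi\in C^{1,2}$, the upper semicontinuous envelope of $\A^{\hu}\varphi$ is nonnegative at local maxima of $w-\varphi$. (Minima are covered by $-w$.)
\item[(W2)] $\cB^{\bu}\le0$ in the sense of distributions on $O$, for every $q$-test control $\bu$.
\item[(W3)] $\cB^{\bu}=0$ on every open subset of $O$ on which the $q$-test control $\bu$ equals $\hu$.
\end{enumerate}
\end{definition}

\begin{remark}
Consider a weak solution such that $\hu$ is continuous and $f,g$ are $C^1$ in time and jointly $C^2$ in the other variables. Suppose each $u\in U(t,x)$ is the value at $(t,x)$ of a test control. Then the solution is classical. Indeed, (W1) gives \eqref{kol1} and \eqref{kol2}, and (W2) gives $\cB^u\le0$ everywhere. Finally, $\cB^{\hu}=(\A^{\hu}f^y)|_{y=x}+G_z(\Psi)\A^{\hu}g=0$. Viscosity tests on linear combinations, as in (W1), are also used in \cite{lmw}.
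\end{remark}

The proof of the main result rests on three lemmas and a proposition. In the lemmas, $b$ and $\Sigma$ have the regularity required of a $q$-test control and vanish for large $|x|$. We write $X$ for the corresponding diffusion and $\A$ for its generator, and we put
\[
Q_hw(t,x):=\E_{t,x}[w(t+h,X_{t+h})],\qquad \xi:=X_{t+h}-x,\qquad m:=\sqrt q.
\]
The subscripts of $\E_{t,x}$ are usually dropped. Uniformly in $(t,x)$, and for every $j\ge1$,
\begin{equation}\label{mom}
\E\xi=hb+o(h),\qquad \E[\xi\xi^T]=ha+o(h),\qquad \E\sup_{t\le s\le t+h}|X_s-x|^j\le C_jh^{j/2}.
\end{equation}

\begin{lemma}\label{cov}
There is a constant $C$ such that, for all $\psi\in C_c^\infty(\R^n)$, all $(t,x)$ and $0<h\le T-t$,
\begin{align*}
|\Cov(\psi(X_{t+h}),X_{t+h})|&\le Ch\big[(\E|\nabla\psi(X_{t+h})|^m)^{1/m}+\|\psi\|_\infty\big],\\
\Var\psi(X_{t+h})&\le Ch\big[(\E|\nabla\psi(X_{t+h})|^{2m})^{1/m}+\|\psi\|_\infty^2\big].
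\end{align*}
\end{lemma}

\begin{proof}
Write $X$ for $X_{t+h}$. Let $\cD$ be the Malliavin derivative and $\|\cdot\|$ the $L^2$ norm in its time variables. We use the following facts from \cite[Chapter 1 and Section 2.2]{nualart}. For $\Phi\in\mathbb D^{1,2}$ and deterministic square integrable $\theta$,
\[
\E\Big[\Phi\int\theta_s\,dW_s\Big]=\E\int\theta_s\,\cD_s\Phi\,ds,\qquad \Var\Phi\le\E\|\cD\Phi\|^2.
\]
For Lipschitz coefficients, $\cD_sX$ vanishes for $s\notin[t,t+h]$ and each of its moments is uniformly bounded. For smooth coefficients the same holds for $\cD^2_{s,s'}X$, in both time variables. In particular, each moment of $\Gamma:=\|\cD X\|^2/h$ is bounded uniformly in $(t,x,h)$.

We claim that there is $\Phi\in\mathbb D^{1,2}$ such that, for $j=1,2$,
\begin{equation}\label{Phi}
\begin{split}
\E|\psi(X)-\Phi|^2&\le Ch\|\psi\|^2_\infty,\\
\E\|\cD\Phi\|^j&\le Ch^{j/2}\big[(\E|\nabla\psi(X)|^{jm})^{1/m}+\|\psi\|_\infty^j\big].
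\end{split}
\end{equation}
If $q>1$, take $\Phi=\psi(X)$. Then $\|\cD\Phi\|\le|\nabla\psi(X)|\sqrt{h\Gamma}$, and H\"older's inequality gives \eqref{Phi}.

If $q=1$, then $\|\cD\Gamma\|\le2\|\cD X\|\|\cD^2X\|/h$, so $\Var\Gamma\le\E\|\cD\Gamma\|^2\le Ch$. Let $L$ be a uniform bound for $\E\Gamma$. Chebyshev's inequality gives $P(\Gamma>L+1)\le Ch$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,L+1]$ and to $0$ on $[L+2,\infty)$. Then $\Phi:=\psi(X)\chi(\Gamma)$ satisfies
\[
\|\cD\Phi\|\le\sqrt{(L+2)h}\,|\nabla\psi(X)|+C\|\psi\|_\infty\|\cD\Gamma\|,
\]
and \eqref{Phi} follows.

The variance bound follows from \eqref{Phi} with $j=2$. For the covariance, write $X=x+M+N$ with $M:=\int_t^{t+h}\Sigma(s,x)\,dW_s$. Then $\E|M|^2\le Ch$ and $\E|N|^2\le Ch^2$, and
\[
\Cov(\psi(X),X)=\E[\Phi M]+\E[(\psi(X)-\Phi)M]+\Cov(\psi(X),N).
\]
The first term is bounded by $C\sqrt h\,\E\|\cD\Phi\|$ and the other two by $Ch\|\psi\|_\infty$.
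\end{proof}

\begin{lemma}\label{flow}
(a) For every ball $B$ there is a constant $C$, independent of $t$ and $h$, such that every Borel $\rho\ge0$ satisfies
\[
\int_BQ_h\rho(t,x)\,dx\le C\|\rho(t+h,\cdot)\|_{L^m(\R^n)}.
\]
(b) If $w\in C_c(S)$ and $\nabla w\in L^q(S)$, then $(Q_hw-w)/h\to\A w$ in the sense of distributions on $O$.
\end{lemma}

\begin{proof}
Suppose first that the coefficients are smooth in $x$. Let $\psi\in C_c^\infty(\R^n)$ and $v(s,x):=\E_{s,x}[\psi(X_{t+h})]$. Then $v$ has compact support and solves $\A v=0$ classically \cite[Chapter 2]{krylov}. Moreover, $x\mapsto X_{t+h}$ is almost surely a diffeomorphism \cite[Chapter 4]{kunita}. Its Jacobian matrix and the determinant $\Theta>0$ solve linear SDEs whose coefficients are bounded in terms of the Lipschitz constants of $b$ and $\Sigma$. These constants therefore bound each moment of the matrix and of $1/\Theta$.

Let $\psi\ge0$. If $q>1$, H\"older's inequality and a change of variables give
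\[
\int_Bv(t,x)\,dx\le\Big(\E\int\psi(X_{t+h})^m\Theta\,dx\Big)^{\frac1m}\Big(\E\int_B\Theta^{-\frac1{m-1}}dx\Big)^{\frac{m-1}m}\le C\|\psi\|_{L^m}.
\]
If $q=1$, the same bound follows from Gronwall's lemma, since
\[
-\frac d{ds}\int v\,dx=\int v\Big(\tfrac12\sum_{i,j}\partial_i\partial_ja_{ij}-\sum_i\partial_ib_i\Big)dx\le C\int v\,dx.
\]

Next let $\psi$ have either sign, and let $\varphi\in C_c^\infty(O)$ be supported in $(0,T)\times B$. Put $\|\psi\|_*:=\|\nabla\psi\|_{L^q}$ if $q>1$, and $\|\psi\|_*:=\|\psi\|_\infty$ if $q=1$. We claim that
\begin{equation}\label{dual}
\Big|\int\big(v(t,x)-\psi(x)\big)\varphi(t,x)\,dx\Big|\le Ch\|\psi\|_*.
\end{equation}
The integral equals $\int_t^{t+h}\!\int\varphi(t,x)\,(\A-\partial_s)v(s,x)\,dx\,ds$. For $q=1$, integrate by parts twice. For $q>1$, integrate by parts once. We have $|\nabla v(s,x)|\le C(\E_{s,x}|\nabla\psi(X_{t+h})|^m)^{1/m}$, so the first estimate bounds $\|\nabla v(s,\cdot)\|_{L^1(B)}$ by $C\|\nabla\psi\|_{L^{m^2}}$. This proves \eqref{dual}.

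When $q>1$, all constants depend on the coefficients only through their suprema and Lipschitz constants. Mollifying in $x$ thus extends both estimates to Lipschitz coefficients. The first estimate says that the measure $\int_BP_{t,x}(X_{t+h}\in\cdot)\,dx$ has a density of norm at most $C$ in the dual of $L^m$. This is (a).

For (b), let $\mathcal L_hw(t,x):=(Q_hw(t,x)-w(t+h,x))/h$. Difference quotients in time converge to $\partial_tw$ as distributions, so it suffices to show that $\mathcal L_hw\to(\A-\partial_t)w$. This holds for the mollifications $w_\varepsilon$ of $w$ in $x$, by It\^o's formula. By \eqref{dual} and approximation,
\[
|\langle\mathcal L_h(w-w_\varepsilon),\varphi\rangle|\le C\int_0^T\|(w-w_\varepsilon)(t,\cdot)\|_*\,dt
\]
for all small $h$. The right side tends to zero with $\varepsilon$, and $(\A-\partial_t)w_\varepsilon\to(\A-\partial_t)w$.
\end{proof}

By a \emph{cylinder} we mean a set $D=I\times B$, where $I$ is an open interval, $B$ is an open ball and $\overline D\subset O$. The next lemma is the main step. It converts a pointwise bound into a locally uniform one.

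\begin{lemma}\label{key}
Let $D$ be a cylinder. Let $v$ and $\kappa$ be bounded and continuous on $S$, and let $\rho:S\to[0,\infty]$ be lower semicontinuous. Suppose that at each point of $D$
\begin{equation}\label{dini}
Q_hv-v\le h\kappa+hQ_h\rho+o(h),
\end{equation}
where the term $o(h)$ may depend on the point. Then
\[
Q_hv-v\le h\kappa+\int_0^hQ_s\rho\,ds+o(h)
\]
uniformly on compact subsets of $D$.
\end{lemma}

\begin{proof}
Fix a closed ball $B'\subset B$. Choose a continuous $\theta:\R^n\to[0,1]$ that equals $0$ near $B'$ and $1$ near $\R^n\setminus B$. By \eqref{mom}, $Q_h\theta=o(h)$ uniformly for $x\in B'$. There is also $h_0>0$ such that $Q_h\theta\ge\frac12$ for $x\notin B$ and $h\le h_0$. Put $L:=4\|v\|_\infty+2T\|\kappa\|_\infty$.

Let $[t_0,r]\subset I$ have length at most $h_0$, and let $\delta>0$. On $[t_0,r]\times\R^n$ define
\[
Z(t,x):=v(t,x)-Q_{r-t}(v-L\theta)(t,x)+\int_0^{r-t}Q_s(\kappa+\rho+\delta)(t,x)\,ds.
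\]
The function $Z$ has values in $(-\infty,\infty]$. It is lower semicontinuous, because $\rho$ is an increasing limit of bounded continuous functions. By the choice of $L$, we have $Z\ge0$ when $t=r$ or $x\notin B$.

Suppose $Z$ is negative somewhere. It then has a negative global minimum at a point $(t,x)\in[t_0,r)\times B$. Since $Z(t,x)<\infty$, the function
\[
\omega(h):=\int_0^hQ_s\rho(t,x)\,ds,\qquad 0\le h\le r-t,
\]
is finite, nonnegative and absolutely continuous. The Markov property gives, at $(t,x)$,
\[
0\le Q_hZ-Z=Q_hv-v-h\kappa-\omega(h)-\delta h+o(h).
\]
Together with \eqref{dini}, this yields $\omega(h)+\delta h/2\le h\omega'(h)$ for almost every $h$ in some interval $(0,h_1]$. Equivalently, $(\omega(h)/h)'\ge\delta/(2h)$. Hence
\[
\frac{\omega(h_1)}{h_1}\ge\frac{\omega(h_1)}{h_1}-\frac{\omega(h)}h\ge\frac\delta2\log\frac{h_1}h\qquad\text{for }0<h<h_1,
\]
which is impossible as $h\searrow0$.

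Thus $Z\ge0$. Let $\delta\searrow0$, and evaluate at $t_0$ with $h=r-t_0$. This gives
\[
Q_hv-v\le LQ_h\theta+\int_0^hQ_s(\kappa+\rho)\,ds,
\]
and the lemma follows.
\end{proof}

To apply the lemmas we localize. Let $(f,g)\in\cS^q$, let $\bu$ be a $q$-test control and let $D$ be a cylinder. Choose $\chi_1\in C_c^\infty(O)$ equal to $1$ near $\overline D$, and $\chi_2\in C_c^\infty(\R^n)$ equal to $1$ near the $x$-projection of the support of $\chi_1$. Replace $f$, $g$, $b$ and $\Sigma$ by $\chi_1(t,x)\chi_2(y)f$, $\chi_1g$, $\chi_2b$ and $\chi_2\Sigma$. Multiply $G$ by a smooth compactly supported function equal to $1$ near $\Psi(\overline D)$.

Now form $V=\bar f+G(\Psi)$, $K^{\bu}$ and $\Delta_h^{\bu}$ from the new data. Then $V\in C_c(S)$ and $\nabla V\in L^q(S)$, while $K^{\bu}$ and $\cB^{\bu}$ are unchanged on $D$. The state moves a fixed distance within time $h$ with probability $O(h^j)$, for every $j$. By polynomial growth, $\Delta_h^{\bu}$ therefore changes by $o(h)$, uniformly on $D$. For the localized data we put
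\begin{equation}\label{Kh}
K_h:=Q_hV-V-\Delta_h^{\bu}.
\end{equation}

\begin{proposition}\label{approx}
In the localized setting, for each $\varepsilon>0$ there are a bounded continuous $\kappa$ on $S$ and a lower semicontinuous $\rho:S\to[0,\infty]$ such that $\|\kappa-K^{\bu}\|_{L^1(D)}+\|\rho\|_{L^m(S)}\le\varepsilon$ and
\begin{equation}\label{app}
|K_h-h\kappa|\le hQ_h\rho+o(h)\qquad\text{uniformly on }D.
\end{equation}
Moreover, $\Delta_h^{\bu}/h\to\cB^{\bu}$ in the sense of distributions on $D$.
\end{proposition}

\begin{proof}
Write $X$ for $X_{t+h}$ and put $Y:=\Psi(t+h,X)$. All error terms below are uniform on $D$. By \eqref{gain},
\begin{align*}
K_h={}&\E[f(t+h,X,X)-f(t+h,X,x)]+\big[\E G(Y)-G(\E Y)\big]\\
&+\big[G(\E X,\E g(t+h,X))-G(x,\E g(t+h,X))\big].
\end{align*}
Since $f_{yy}$ is bounded and uniformly continuous, Taylor's formula in $y$ gives
\begin{equation}\label{taylor}
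\E f(t+h,X,x)=\E\big[\bar f(t+h,X)-p(t+h,X)\cdot\xi+\tfrac12\xi^TR(t,x)\xi\big]+o(h).
\end{equation}
For the second bracket, expand $G$ to second order about $\E Y$. On $\{|\xi|\le h^{1/4}\}$ the Hessian at the intermediate point is $G''(\Psi(t,x))+o(1)$, because $g$ is uniformly continuous. The complementary event contributes $o(h)$. The third bracket equals $G_y(\Psi)\cdot\E\xi+o(h)$. Therefore
\begin{equation}\label{expand}
\begin{split}
K_h={}&(p+G_y(\Psi))\cdot\E\xi-\tfrac12\tr(R\,\E[\xi\xi^T])+\tr\Cov(p(t+h,X),X)\\
&+\tfrac12\tr(G''(\Psi)\Cov Y)+o(1)\,(h+\Var Y).
\end{split}
\end{equation}
If $\nabla w$ is bounded and uniformly continuous, then $w(t+h,X)=w(t+h,x)+\nabla w(t,x)\xi+o(\sqrt h)$ in $L^2$. For two such functions we get
\begin{equation}\label{smoothcov}
\Cov\big(w(t+h,X),\tilde w(t+h,X)\big)=\nabla w\,\E[\xi\xi^T]\,\nabla\tilde w^T+o(h).
\end{equation}
So far we have used only that $|\E\xi|\le Ch$ and $\E|\xi|^j\le C_jh^{j/2}$.

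Let $0<\eta<1$. Choose mollifications $p^{(j)},g^{(j)}\in C_c^\infty(O)$, $j\ge0$, supported in a fixed compact set and converging uniformly to $p$ and $g$. We can arrange that $\|p^{(j)}-p^{(0)}\|_\infty+\|g^{(j)}-g^{(0)}\|_\infty\le\eta$ for all $j$, and that
\[
\sum_j\|\nabla(p^{(j+1)}-p^{(j)})\|_{L^q}\le\eta,\qquad\sum_j\|\nabla(g^{(j+1)}-g^{(j)})\|_{L^{2q}}\le\eta.
\]
Define the lower semicontinuous functions
\[
\gamma:=\sum_j|\nabla(p^{(j+1)}-p^{(j)})|+\Big(\sum_j|\nabla(g^{(j+1)}-g^{(j)})|\Big)^2,\qquad\rho_0:=\eta^{1-m}\gamma^m.
\]
Then $\|\gamma\|_{L^q}\le2\eta$ and $\|\rho_0\|_{L^m}\le2^m\eta$.

Let $\Psi^{(0)}(t,x):=(x,g^{(0)}(t,x))$, $Y_0:=\Psi^{(0)}(t+h,X)$ and $Y_1:=Y-Y_0$. Apply Lemma \ref{cov} to the components of $p^{(j)}-p^{(0)}$ and $g^{(j)}-g^{(0)}$ at time $t+h$, and let $j\to\infty$. Since $c^{1/m}\le\eta+\eta^{1-m}c$ for $c\ge0$, we obtain
\begin{equation}\label{rough}
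\big|\Cov\big((p-p^{(0)})(t+h,X),X\big)\big|+\Var Y_1\le Ch(\eta+Q_h\rho_0).
\end{equation}
Here and below $C$ does not depend on $\eta$. The Cauchy--Schwarz inequality gives
\[
|\Cov Y-\Cov Y_0|\le\eta^{1/2}\Var Y_0+2\eta^{-1/2}\Var Y_1,\qquad\Var Y\le2\Var Y_0+2\Var Y_1.
\]

Let $\kappa$ be the expression \eqref{K} with $\nabla p$ and $\nabla\Psi$ replaced by $\nabla p^{(0)}$ and $\nabla\Psi^{(0)}$. Use \eqref{smoothcov} for the smooth parts in \eqref{expand}, and \eqref{rough} for the rest. With \eqref{mom}, this gives, for small $h$,
\[
|K_h-h\kappa|\le C\eta^{1/2}h(1+|\nabla g^{(0)}|^2)+C\eta^{-1/2}hQ_h\rho_0+o(h).
\]
Hence \eqref{app} holds with
\[
\rho:=C\eta^{1/2}(\chi_2^2+|\nabla g^{(0)}|^2)+C\eta^{-1/2}\rho_0,
\]
because the first summand is uniformly continuous. We have $\|\rho\|_{L^m(S)}=O(\eta^{1/2})$ and $\kappa\to K^{\bu}$ in $L^1(D)$ as $\eta\searrow0$. This proves the first assertion.

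By \eqref{app} and Lemma \ref{flow}(a), $\limsup_{h\searrow0}\|K_h/h-K^{\bu}\|_{L^1(D)}\le C\varepsilon$ for every $\varepsilon$. The second assertion now follows from \eqref{Kh} and Lemma \ref{flow}(b).
\end{proof}

We can now state the main result.

\begin{definition}
An equilibrium $(\hu,V,f,g)$ is a \emph{Sobolev equilibrium with exponent $q$} if $(f,g)\in\cS^q$.
\end{definition}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, a Sobolev equilibrium with exponent $q\ge1$ is a weak solution of the extended HJB system in the sense of Definition \ref{weak}. Moreover, every $q$-test control $\bu$ satisfies
\begin{equation}\label{mean}
(\Delta_h^{\bu})^+/h\to0\quad\text{in }L^1_{\rm loc}(O).
\end{equation}
For a given $\bu$, both \eqref{mean} and $\cB^{\bu}\le0$ require \eqref{eq} for that $\bu$ only.
\end{theorem}

\begin{proof}
The terminal conditions and the identity $V=\bar f+G(\Psi)$ hold by definition.

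We begin with (W2) and \eqref{mean}. Localize on a cylinder $D$, fix $\varepsilon>0$, and take $\kappa$ and $\rho$ from Proposition \ref{approx}. By \eqref{eq} and \eqref{app}, at each point of $D$,
\[
Q_hV-V=\Delta^{\bu}_h+K_h\le h\kappa+hQ_h\rho+o(h).
\]
So Lemma \ref{key} applies to $v=V$. Combining its conclusion with the lower bound for $K_h$ in \eqref{app}, we find
\[
\Delta_h^{\bu}\le\int_0^hQ_s\rho\,ds+hQ_h\rho+o(h),
\]
uniformly on each compact set $D'\subset D$. Lemma \ref{flow}(a) gives $\limsup_{h\searrow0}\|(\Delta_h^{\bu})^+/h\|_{L^1(D')}\le C\varepsilon$. As $\varepsilon$ and $D$ are arbitrary, \eqref{mean} holds. Since $\Delta^{\bu}_h/h\to\cB^{\bu}$ as distributions, $\cB^{\bu}\le0$.

For (W1) we return to the original data. By the Markov property, $w(s,X_s^{\hu})$, $t\le s<T$, is a continuous martingale. Suppose $w-\varphi$ has a local maximum at $(t,x)$ at which the envelope is negative. Choose a compact neighbourhood in $O$ on which this is a maximum and $\A^{\hu}\varphi<0$. Stop at the first time $\tau$ at which $(s,X_s^{\hu})$ leaves the neighbourhood or $\int_t^s(|\mu|+|\sigma|^2)\,dr$ reaches $1$. Then $\tau>t$ almost surely, and It\^o's formula gives the contradiction
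\[
0=\E[w(\tau,X^{\hu}_\tau)]-w(t,x)\le\E[\varphi(\tau,X^{\hu}_\tau)]-\varphi(t,x)=\E\int_t^\tau\A^{\hu}\varphi(s,X_s^{\hu})\,ds<0.
\]

For (W3), let $D$ be a cylinder such that $\bu=\hu$ on a compact neighbourhood of $\overline D$ in $O$. Start from $(t,x)\in D$. Since the coefficients of $\bu$ are Lipschitz, $X^{\bu}$ and $X^{\hu}$ agree until the exit time $\tau$ from this neighbourhood. Put $\tau_h:=\tau\wedge(t+h)$. Optional stopping gives $\E[w(\tau_h,X^{\bu}_{\tau_h})]=w(t,x)$ for $w=f^x$ and for $w=g_i$. We have $P(\tau<t+h)=O(h^j)$ for all $j$. By polynomial growth, $\Delta_h^{\bu}=o(h)$ uniformly on $D$. Proposition \ref{approx} now gives $\cB^{\bu}=0$ on $D$.
\end{proof}

The next theorem gives three cases in which the supremum in \eqref{hjb} is zero. The diffusion may be degenerate in all three. In (b) and (c) the control $\hu$ is only Borel.

\begin{theorem}\label{zero}
Let Assumption \ref{ass} hold and let $(\hu,V,f,g)$ be an equilibrium.
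\begin{enumerate}
\item[(a)] Suppose the coefficients of $\hu$ are continuous, and Lipschitz in $x$ uniformly in $t$. Suppose $F$ is $C^2$ and its derivatives up to order two have polynomial growth. Then the equilibrium is Sobolev with every exponent, and
\[
\A^{\hu}f^y=0,\qquad\A^{\hu}g=0,\qquad\cB^{\bu}\le0=\cB^{\hu}
\]
as distributions on $O$, for every $2$-test control $\bu$.
\item[(b)] Suppose $U$ is a fixed compact set, Definition \ref{class}(i) holds, and $\nabla p$ and $\nabla g$ exist and are continuous on $O$. Then $V$ is a viscosity solution of $\max_{u\in U}\{\A^uV-K^u\}=0$ in $O$. That is, for $\varphi\in C^{1,2}$, the function $\max_u\{\A^u\varphi-K^u\}$ is nonpositive at local minima of $V-\varphi$ and nonnegative at local maxima.
\item[(c)] Suppose $U$ is a fixed compact set, $\sigma$ does not depend on $u$, and $(f,g)\in\cS^q$ for some $q>n$. Put $\zeta:=\nabla\bar f-p+G_z(\Psi)\nabla g$. Then, for $v\in U$, the distribution $\cB^v$ is the function
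\begin{equation}\label{ae}
\cB^v=\zeta\cdot\mu(t,x,v)-\max_{u\in U}\zeta\cdot\mu(t,x,u).
\end{equation}
With these versions, $\max_{v\in U}\cB^v=0$ almost everywhere in $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In every $L^j$, the terminal state $X_T^{\hu}$ is continuous in $(t,x)$ and Lipschitz in $x$. Differentiating in $y$ under the expectation gives Definition \ref{class}(i). It also shows that $f^y$, $\bar f$, $p$ and $g$ are locally Lipschitz in $x$, uniformly in $t$. So $(f,g)\in\cS^q$ for all $q$. Since $\hu$ is a $2$-test control, (W2) and (W3) give the claims on $\cB$. After localization with $\bu=\hu$, we have $Q_h(\chi_1w)-\chi_1w=o(h)$ uniformly on $D$ for $w=f^y$ and $w=g_i$. Lemma \ref{flow}(b) then gives $\A^{\hu}w=0$.

(b) Localize $f$, $g$ and $G$ around the point $(t,x)$. Let $\bu$ be admissible, and put $u_s:=\bu(s,X_s^{\bu})$ and $\xi:=X^{\bu}_{t+h}-x$. Since $U$ is compact, the moment bounds in \eqref{mom} hold, and
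\[
\E\xi=\E\int_t^{t+h}\mu(t,x,u_s)\,ds+o(h),\qquad\E[\xi\xi^T]=\E\int_t^{t+h}\sigma\sigma^T(t,x,u_s)\,ds+o(h).
\]
Thus \eqref{expand} applies, and \eqref{smoothcov} applies to $p$ and $\Psi$ themselves. Since $K[b,a]$ is linear in $(b,a)$,
\[
\Delta_h^{\bu}=\E[V(t+h,X_{t+h}^{\bu})]-V(t,x)-\E\int_t^{t+h}K^{u_s}(t,x)\,ds+o(h).
\]
We may assume that $\varphi$ has compact support. At a local minimum of $V-\varphi$, take a constant control $u$. It\^o's formula gives $\Delta_h^u\ge h(\A^u\varphi-K^u)+o(h)$, and \eqref{eq} gives the claim. At a local maximum, take $\bu=\hu$, whose gain is zero before localization. Then
\[
0\le\E\int_t^{t+h}(\A^{u_s}\varphi-K^{u_s})(t,x)\,ds+o(h)\le h\max_{u\in U}\{\A^u\varphi-K^u\}+o(h).
\]

(c) Localize on a cylinder $D$ with the constant control $v$, and let $X$ be the localized state at time $t+h$. For an admissible $\bu$, put $e:=X^{\bu}_{t+h}-X$. Before localization the two equations have the same volatility, so Gronwall's lemma gives, uniformly on $D$,
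\begin{equation}\label{e}
\E|e|^j\le C_jh^j,\qquad\E e=\E\int_t^{t+h}\big(\mu(t,x,u_s)-\mu(t,x,v)\big)ds+o(h).
\end{equation}

Let $w$ be $\bar f$ or a component of $p$ or $g$, and fix a Borel version of $\nabla w$. Put
\[
\omega_\delta(t,x):=\sup_{0<|z|\le\delta}|w(t,x+z)-w(t,x)-\nabla w(t,x)z|/|z|.
\]
Functions in $W^{1,q}(\R^n)$ with $q>n$ are differentiable almost everywhere. For $n<s<q$, Morrey's inequality gives $\omega_\delta\le|\nabla w|+C(\mathcal M|\nabla w|^s)^{1/s}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator in $x$. This bound lies in $L^q$, so $\omega_\delta\to0$ in $L^q(S)$ as $\delta\searrow0$.

Consider $r_w:=w(t+h,X+e)-w(t+h,X)-\nabla w(t,x)e$. Splitting according to whether $|e|\le\sqrt h$, and using H\"older's inequality, we get
\[
\frac{\E|r_w|}h\le C(Q_h\omega_{\sqrt h}^m)^{1/m}+C\big(\E|\nabla w(t+h,X)-\nabla w(t,x)|^m\big)^{1/m}+o(1)(1+|\nabla w|).
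\]
The right side tends to zero in $L^1(D)$ by Lemma \ref{flow}(a). For the second term, first approximate $\nabla w$ in $L^q$ by functions in $C_c(S)$.

Apply \eqref{taylor} to $X+e$ and to $X$, subtract, and use the mean value theorem for $G(x,\cdot)$. The variable $X-x$ is bounded, so the term $\E[(p(t+h,X+e)-p(t+h,X))\cdot(X-x)]$ is $o(h)$ in $L^1(D)$. We obtain
\[
\Delta_h^{\bu}-\Delta_h^v=\zeta\cdot\E e+\text{error},
\]
where the error is dominated by a function whose $L^1(D)$ norm is $o(h)$.

For $\bu=\hu$, \eqref{e} and Proposition \ref{approx} give the inequality $\ge$ in \eqref{ae}. Since $\cB^v\le0$ by Theorem \ref{main}, $\cB^v$ is a locally integrable function. For a constant $u\in U$ they give
\[
\cB^v=\cB^u+\zeta\cdot(\mu(t,x,v)-\mu(t,x,u))\le\zeta\cdot(\mu(t,x,v)-\mu(t,x,u)).
\]
Letting $u$ run through a countable dense subset of $U$ proves \eqref{ae}.
\end{proof}

\subsection{An example}\label{example}

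The following family contains a Sobolev equilibrium that is not regular. It also shows what goes wrong when $\nabla p$ is only a measure. Let $\lambda:\R\to[0,1]$ be nondecreasing and put $\Lambda(r):=\int_0^r\lambda(s)\,ds$. Take $n=2$, $T\le1$, $U=[0,1]^2$, $G=0$ and
\[
dX^1_s=u_1\,dW_s,\qquad dX_s^2=u_2\,ds,\qquad F(y,z)=(z_1-y_1)z_2-\Lambda(z_1).
\]
The control $\hu(t,x):=(0,\lambda(x_1))$ is admissible. It has $g=(x_1,x_2+(T-t)\lambda(x_1))$ and
\[
f(t,x,y)=(x_1-y_1)\,g_2(t,x)-\Lambda(x_1),\qquad V=-\Lambda(x_1),\qquad p=(-g_2,0).
\]
As $G=0$, formula \eqref{B} is linear in $(V,p)$. For constant $u$ it defines a distribution for every $\lambda$, namely
\begin{equation}\label{exB}
\cB^u=u_1^2\,(T-t-\tfrac12)\,\lambda'(x_1),
\end{equation}
where $\lambda'$ is a nonnegative measure.

For any admissible $\bu$, the increment $\xi:=X^1_{t+h}-x_1$ has mean zero. With $\tau:=T-t-h$, we find $\Delta_h^{\bu}=\E\phi(\xi)+O(h^{3/2})$, where
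\[
\phi(\xi):=\tau\xi\big(\lambda(x_1+\xi)-\lambda(x_1)\big)-\int_0^\xi\big(\lambda(x_1+s)-\lambda(x_1)\big)ds.
\]
We have $|\phi(\xi)|\le2|\xi|$ and $\E\xi^4\le Ch^2$. So \eqref{eq} holds at $(t,x)$, for all $\bu$, whenever $\phi(\xi)\le o(\xi^2)$ as $\xi\to0$, uniformly in $\tau\in[0,T]$.

\smallskip\noindent\textbf{A cusp}: Let $T=\frac12$ and $\lambda(r)=\min\{(r^+)^{2/3},1\}$. At $x_1\ne0$ the function $\lambda$ has one-sided derivatives $c_\pm\ge0$, and $\phi(\xi)=(\tau-\frac12)c_\pm\xi^2+o(\xi^2)$. At $x_1=0$ we have $\phi(\xi)=(\tau-\frac35)(\xi^+)^{5/3}\le0$ for $|\xi|\le1$. Hence $\hu$ is an equilibrium control. The equilibrium is Sobolev for $1\le q<\frac32$, and \eqref{exB} is nonpositive, in agreement with Theorem \ref{main}. It is not covered by \cite{hejiang,lind}, since $f^y$ is not locally Lipschitz when $y_1\ne0$.

\smallskip\noindent\textbf{A jump}: Let $T=1$ and $\lambda=1_{(0,\infty)}$. For $x_1\ne0$ the function $\phi$ vanishes near zero. For $x_1=0$ we have $\phi(\xi)=(\tau-1)\xi^+\le0$. Again $\hu$ is an equilibrium control. The value $V$ is Lipschitz, and $p$ has locally bounded variation. Yet \eqref{exB} is a nonzero positive measure on $\{t<\frac12\}$ when $u_1>0$. Thus (W2) does not hold for all equilibria.

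\smallskip\noindent\textbf{A Cantor function}: The same failure occurs with continuous data, for constant deviations. Let $T=\frac35$ and $0<\varepsilon<\frac14$. Build a Cantor set from $[0,1]$ by replacing each interval of length $\varepsilon^j$ by its two end intervals of length $\varepsilon^{j+1}$. Let $\lambda$ be the distribution function of the measure that gives mass $2^{-j}$ to each interval of length $\varepsilon^j$. Then $\lambda$ is H\"older continuous, so $\hu$ is continuous and Definition \ref{class}(i) holds.

We show that, for small $\varepsilon$, \eqref{eq} holds for every constant $u$. Only the case where $u_1>0$ and $x_1$ lies in the Cantor set needs an argument. Put $r:=u_1\sqrt h\le1$. Gaussian integration by parts gives
\[
\E\phi(\xi)=\frac r{\sqrt{2\pi}}\Big(\tau N(r)-\int_0^1N(\theta r)\,d\theta\Big),\qquad N(r):=\int e^{-(s-x_1)^2/(2r^2)}\lambda'(ds).
\]
Choose $j\ge0$ with $\varepsilon^{j+1/2}<r\le\varepsilon^{j-1/2}$, and put $\ell:=\varepsilon^j/r$ and $M:=2^{-j-1}$. Seen from $x_1$, the measure $\lambda'$ consists of:
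\begin{itemize}
\item a mass $M$ at distance at most $\sqrt\varepsilon\,r$;
\item a mass $M$ at distance $(\ell+O(\sqrt\varepsilon))r$;
\item for each $0\le i<j$, a mass $2^{i+1}M$ at distance at least $\frac12\varepsilon^{-i-1/2}r$.
\end{itemize}
Hence $N(\theta r)/M=1+e^{-\ell^2/(2\theta^2)}+o(1)$ as $\varepsilon\searrow0$. This is uniform in $x_1$ and $r$, and locally uniform in $\theta\in(0,1]$. Put $c:=e^{-\ell^2/2}$. Since $e^{-\ell^2/(2\theta^2)}\ge c^4$ for $\theta\ge\frac12$,
\[
\frac1{N(r)}\int_0^1N(\theta r)\,d\theta\ge\frac{1+c^4/2}{1+c}-o(1)\ge\frac58-o(1).
\]
The last step uses $\frac38+\frac12c^4\ge c/\sqrt2$, which follows from the inequality of arithmetic and geometric means. For small $\varepsilon$ the ratio is thus at least $\frac35\ge\tau$, so $\E\phi(\xi)\le0$.

However, \eqref{exB} is a nonzero positive measure on $\{t<\frac1{10}\}$ when $u_1>0$. The implication from \eqref{eq} for $\bu$ to $\cB^{\bu}\le0$ in Theorem \ref{main} is therefore false if $\nabla p$ is allowed to be a measure. The assumption on $\nabla g$ plays no role here, as $G=0$. We make no claim about non-constant deviations in this last case.

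\subsection{A more general problem}\label{general}

Finally we treat the more general criterion of \cite{bkm,lind},
\begin{align*}
J(t,x,\bu):={}&\E_{t,x}\Big[\int_t^TH(t,x,r,X_r^{\bu},\bu(r,X_r^{\bu}))\,dr+F(t,x,X_T^{\bu})\Big]\\
&+G(t,x,\E_{t,x}[X_T^{\bu}]).
\end{align*}
We assume that $H$ is bounded and continuous, that $G(s,y,z)$ is $C^2$, and that $F(s,y,z)$ is continuous with polynomial growth in $z$, locally uniformly in $(s,y)$. The auxiliary function is now
\[
f(t,x,s,y):=\E_{t,x}\Big[\int_t^TH(s,y,r,X_r^{\hu},\hu(r,X_r^{\hu}))\,dr+F(s,y,X_T^{\hu})\Big].
\]
The functions $\bar f$, $p$ and $R$ are $f$, $f_y$ and $f_{yy}$ at $(t,x,t,x)$. In \eqref{K}, the derivatives of $G$ are taken in $(y,z)$ and evaluated at $(t,\Psi)$. In Definition \ref{class} we also require that $f_s$ is continuous, that the growth bound is locally uniform in $s$, and that test controls are continuous.

\begin{definition}[Extended HJB system II]
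A weak solution is defined as in Definition \ref{weak}, with $V=\bar f+G(t,\Psi)$ and
\[
\cB^{\bu}:=\A^{\bu}V-K^{\bu}-f_s(t,x,t,x)-G_s(t,\Psi)+H(t,x,t,x,\bu(t,x)).
\]
In (W1) the equation for $f(\cdot,\cdot,s,y)$ is $\A^{\hu}f+H(s,y,t,x,\hu(t,x))=0$. A linear combination of auxiliary functions carries the same combination of source terms.
\end{definition}

\begin{theorem}
Under the assumptions of this section, a Sobolev equilibrium is a weak solution of the extended HJB system II.
\end{theorem}

\begin{proof}
Let $\bu$ be a test control. Its gain is
\begin{align*}
\Delta_h^{\bu}={}&\E\int_t^{t+h}H(t,x,r,X^{\bu}_r,\bu(r,X^{\bu}_r))\,dr+\E f(t+h,X^{\bu}_{t+h},t,x)\\
&+G(t,x,\E g(t+h,X^{\bu}_{t+h}))-V(t,x).
\end{align*}
Localize as before. The first term is $hH(t,x,t,x,\bu(t,x))+o(h)$. Changing the preference time from $t$ to $t+h$ in the next two terms adds $h(f_s+G_s)+o(h)$. Both errors are uniform on $D$.

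What remains is \eqref{gain} for the functions $f(t,x,t,y)$ and $G(t+h,\cdot,\cdot)$. The expansion \eqref{expand} holds for these, because the derivatives of $G$ are jointly uniformly continuous. Proposition \ref{approx} therefore holds with the continuous function $f_s+G_s-H$ added to both $K^{\bu}$ and $\kappa$, and (W2) follows as in Theorem \ref{main}. The proofs of (W1) and (W3) apply to the martingales
\[
f(r,X_r^{\hu},s,y)+\int_t^rH(s,y,r',X^{\hu}_{r'},\hu(r',X^{\hu}_{r'}))\,dr',\qquad t\le r<T,
\]
in place of $f^y(r,X_r^{\hu})$.
\end{proof}

\end{document}
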